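\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,url}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\bar F}

\begin{document}
\title{Limits to Centralization in Pro Rata Execution Tickets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pai and Resnick argue that when proposal rights can be resold just in time, the ex-ante strongest builder will buy every Execution Ticket. We ask how many tickets a builder can hold if they are sold at a fixed price in unlimited supply, so that each slot is allocated pro rata. Players are risk neutral, builders have independent private values, and every lottery winner resells by an optimal auction. With non-decreasing hazard rates and free entry of non-builders, there is a unique pure equilibrium, and no builder holds more than $(e-2)/(e-1)\approx41.8\%$ of the tickets. This bound is sharp, and it holds for any number of builders, however unequal. With the same distributions and no free entry, five players suffice to rule out a majority. Under free entry we also find the exact worst-case share for $\alpha$-strongly regular values for every $\alpha\ge1/2$, and show that a strict majority is possible exactly when $\alpha<1/2$. These caps concern who owns proposal rights; a dominant builder may still build most blocks.
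\end{abstract}
\maketitle

\section{Introduction}

Under Attester-Proposer Separation, Ethereum would sell the right to propose a block well before the slot arrives. An Execution Auction (EA) gives the right to the highest bidder. Execution Tickets (ET) give it to the winner of a lottery.\footnote{\url{https://ethresear.ch/t/execution-tickets/17944}} In either case the owner can resell once builders know what the slot is worth.

Pai and Resnick \cite{PR} observe that an owner will exercise market power in this resale. A builder who owns the right avoids the markup, and so values the right more than a speculator does. They conclude that the strongest builder will win every EA and buy every ticket, while noting that the ET proposal leaves the sale of tickets unspecified. For a fixed supply of tickets and price-taking buyers, Burian, Crapis and Saleh \cite{BCS} likewise find that the buyers with the highest valuation hold them all.

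The same market power, however, lets a speculator charge a strong builder a high price. As a builder grows stronger, tickets become more valuable to everyone. How large a share can one builder then hold? We answer this for the pro rata sale studied by Neuder, Garimidi and Roughgarden \cite{NGR}, in which anyone may buy any number of tickets at a fixed price. Without resale, a sufficiently strong builder holds nearly all of them. With resale there is a ceiling.

\begin{theorem*}[Informal]
Suppose tickets are sold pro rata, non-builders enter freely, and every winner resells optimally. If builders have independent values with non-decreasing hazard rates, then no builder holds more than $41.8\%$ of the tickets, whatever its advantage. If values are only $\frac12$-strongly regular, which allows tails as heavy as $v^{-2}$, no builder holds more than half. Both bounds are attained, and the second fails for $\alpha$-strong regularity with any $\alpha<\frac12$.
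\end{theorem*}

To see where the constant comes from, take a single builder with a standard exponential value. A speculator who wins the lottery posts the price $1$ and earns $1/e$, leaving the builder a surplus of $1/e$. Winning the lottery is therefore worth $1-1/e$ to the builder, which is only $e-1$ times its worth to the speculator. A pro rata sale turns this ratio into the share $1-1/(e-1)$. The builder's premium over the speculator is the deadweight loss of monopoly pricing, and Anderson and Renault \cite{AR} bound the ratio of that loss to monopoly profit.

The difficulty comes with several builders. A rival builder sets a higher reserve than a speculator would, so each builder also buys tickets to keep them from its rivals. The sale becomes a contest in which losers care who wins, as in Linster \cite{Lin}. We show that for $\alpha\ge1/2$ and free entry, this motive never lifts a share above the one-builder worst case.

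Schlegel \cite{Sch} makes the qualitative case that an elastic supply of proposal rights favors oligopoly over monopoly, even with a secondary market. The closest quantitative result is due to Bahrani, Garimidi and Roughgarden \cite{BGR}. In a pro rata contest with fixed rewards, they show that if $k$ rivals earn at least a fraction $\gamma$ of the top reward, no share exceeds $1-\gamma k/(k+\gamma)$. To control reward differences they rely on a competitive builder market. We need no competition among builders, and we must account for what a builder earns in slots it does not own: ignoring those earnings in the example above gives $63\%$. Li, Wang and Cartlidge \cite{LWC} show that the pro rata rule minimizes concentration within a family of Sybil-proof contests, for given values and without resale. To our knowledge, no earlier bound on ticket shares is uniform in the builders' relative strength.

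Three assumptions deserve comment.
\begin{enumerate}
\item \emph{Supply is elastic.} A buyer dilutes its own tickets by buying more. Only its total spending matters, so false names do not help. Our bounds do not apply to the fixed-supply design of \cite{BCS}.
\item \emph{Every owner resells optimally.} This is the solution concept stated in \cite{PR}, although their proof has a non-builder sell without a reserve. We give non-builders the same ability to commit to an auction as builders.
\item \emph{Tails are not too heavy.} Our condition covers the non-decreasing hazard rates assumed in \cite{PR}, and also the lognormal distributions in their calibration. We do not require the builders to be ordered by strength.
\end{enumerate}

\section{Model}\label{sec:model}

\paragraph{\bf Players} There are $n\ge1$ builders, and possibly some non-builders. We consider both a finite market with $N\ge2$ players in all, and a market with free entry of non-builders.

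\paragraph{\bf Timing} There are two periods.
\begin{enumerate}
\item In Period 1, players simultaneously spend amounts $x_i\ge0$ on tickets. With $X=\sum_i x_i$, player $i$ wins the right with probability $\sigma_i=x_i/X$, which we call its \emph{share}. If $X=0$, all payoffs are zero.
\item In Period 2, builders learn their values, and the winner may resell.
\end{enumerate}

\paragraph{\bf Information and Payoffs} Players are risk neutral with quasilinear utility. Proposing a block is worth $0$ to a non-builder and $v_i$ to builder $i$. The $v_i$ are independent and private, with commonly known distributions $F_i$. Each $F_i$ is supported on an interval in $[0,\infty)$ and has a density $f_i$ that is continuous and positive in its interior. Write $\Fb_i=1-F_i$, and let $\phi_i(v)=v-\Fb_i(v)/f_i(v)$ be the virtual value.

We assume that for some $\alpha>0$ every $F_i$ is \emph{$\alpha$-strongly regular} \cite{CR}:
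\[
\phi_i(v')-\phi_i(v)\ge\alpha(v'-v)\qquad\text{for }v'>v\text{ in the interior of the support.}
\]
The case $\alpha=1$ is a non-decreasing hazard rate. Uniform distributions have $\alpha=2$. Smaller values of $\alpha$ allow heavier tails. Two constants will recur:
\[
\kappa=\alpha^{1/(1-\alpha)},\qquad K=\frac1\kappa-\frac1\alpha,
\]
with $\kappa=1/e$ at $\alpha=1$. The constant $K$ exceeds $1$ and is strictly decreasing in $\alpha$ (Lemma \ref{lem:const}). At $\alpha=\frac12,1,2$ it equals $2$, $e-1$ and $\frac32$.

\paragraph{\bf Strategies and Solution Concept} In Period 2 an owner whose own value is $c$ runs the optimal auction of Myerson \cite{Mye} among the other builders. The highest virtual value wins if it exceeds $c$, and the winner pays the lowest value at which it would have won. The owner's expected payoff is the expected maximum of $c$ and the bidders' virtual values.

In the finite market, an \emph{equilibrium} is a pure Nash equilibrium of Period 1 given these continuation payoffs. Under free entry, we treat the non-builders as a single group, indexed $0$. Each builder best responds, and the group buys tickets until they are no longer profitable: if $p_0$ is a non-builder's expected resale revenue, then $X\ge p_0$, with equality if $x_0>0$.

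\section{Results}

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:model}, an equilibrium exists, and it is unique if $\alpha\ge1$. Every equilibrium satisfies the following bounds.
\begin{enumerate}
\item[(i)] Under free entry, if $\alpha\ge\frac12$, every builder has $\sigma_i\le1-\dfrac1K$.
\item[(ii)] With $N$ players, if $\alpha\ge1$, every player has $\sigma_i\le1-\dfrac1{K+1/(N-1)}$.
\item[(iii)] Under free entry, if $\alpha<\frac12$, every builder has $\sigma_i\le1-\dfrac1{K+1/(K-1)}$.
\end{enumerate}
Conversely, for every $\alpha>0$ there is an $\alpha$-strongly regular distribution for which a single builder holds exactly the share in (i) under free entry, and exactly the share in (ii) with $N$ players.
\end{theorem}

Since $K\le2$ if and only if $\alpha\ge\frac12$, free entry rules out a strict majority exactly in that range. With non-decreasing hazard rates the cap is $(e-2)/(e-1)$, and five players of any kind already keep every share below $49.2\%$. For $\alpha<\frac12$ we do not determine the exact worst case; it lies between the expressions in (i) and (iii).

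\begin{proof}
We argue by backward induction, deferring the estimates to the Appendix.

\medskip\noindent\textbf{Period 2.} Let $r_i(c)$ be the price $p$ that maximizes $(p-c)\Fb_i(p)$. If $c$ is at or above the top of the support, let $r_i(c)$ be that top. Then $r_i$ is the generalized inverse of $\phi_i$, so it is non-decreasing and $1/\alpha$-Lipschitz. The probability of a sale at this price and the resulting profit are
\begin{align*}
g_i(c)&=\Fb_i(r_i(c))=\Pr[\phi_i(v_i)>c],\\
\Pi_i(c)&=(r_i(c)-c)g_i(c)=\E(\phi_i(v_i)-c)^+=\int_c^\infty g_i.
\end{align*}
Let $M_i$ be the maximum of $0$ and the virtual values of all builders other than $i$. Define $M_{ij}$ in the same way, omitting both $i$ and $j$. Put
\[
m_i=\E M_i,\qquad \pi_i=\E\,\Pi_i(M_i),\qquad R_{ij}=\E\,\Pi_j(M_{ij}).
\]
Thus $m_i$ is the optimal revenue without builder $i$, and $\pi_i$ is what $i$ adds to it:
\[
p_0=m_i+\pi_i>0\qquad\text{for every builder }i.
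\]
Similarly, $R_{ij}$ is what $j$ adds to the revenue when $i$ is absent.

For $j\ne i$, let $b_{ij}$ be player $i$'s expected payoff when it owns the right, minus its expected payoff when $j$ does. A non-builder has $b_{ij}=p_0$. A builder $i$ who owns the right earns $p_i=\E\max\{v_i,M_i\}=\E[M_i+\int_{M_i}^\infty\Fb_i]$. When $j$ owns it, $i$ faces the price $r_i(C_{ij})$, where $C_{ij}=M_i$ if $j$ is a non-builder and $C_{ij}=\max\{v_j,M_{ij}\}\ge M_i$ if $j$ is a builder. Its surplus is then $\E\int_{r_i(C_{ij})}^\infty\Fb_i$. Hence
\begin{equation}\label{eq:b}
b_{ij}=m_i+\E\int_{M_i}^{r_i(C_{ij})}\Fb_i .
\end{equation}
We write $b_{i0}$ for this quantity when $j$ is a non-builder.

Lemma \ref{lem:val} shows that for every builder $i$ and every $j\ne i$,
\begin{gather}
p_0\le b_{ij}\le m_i+\pi_i/\kappa,\label{eq:crude}\\
b_{ij}\le m_i+K\pi_i+\varepsilon_{ij}.\label{eq:fine}
\end{gather}
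Here $\varepsilon_{ij}$ accounts for the higher reserve set by a rival builder. It is zero if $j$ is a non-builder, and otherwise satisfies each applicable bound in
\begin{equation}\label{eq:eps}
\varepsilon_{ij}\le
\begin{cases}
2\sqrt{m_jR_{ij}}&\text{for all }\alpha>0,\\
\frac{16}9(1-\kappa)\sqrt{\kappa\, m_jR_{ij}}&\text{if }\alpha\ge\frac12,\\
(K-1)R_{ij}&\text{if }\alpha\ge1.
\end{cases}
\end{equation}
The same lemma gives, with indices ranging over builders,
\begin{equation}\label{eq:sum}
\pi_j\le R_{ij},\qquad\sum_{j\ne i}R_{ij}\le m_i,\qquad\sum_j\pi_j\le p_0 .
\end{equation}

\medskip\noindent\textbf{Period 1.} Write $p_i=p_0$ for an individual non-builder. When $X>0$, player $i$'s payoff is
\[
p_i-\frac{\sum_{j\ne i}b_{ij}x_j}{X}-x_i .
\]
No equilibrium has $X=0$, since a tiny purchase would win the right. Nor can an individual player be the only buyer, since it would gain by spending less. When someone else buys, the payoff is strictly concave in $x_i$, so the first-order condition is necessary and sufficient.

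Set $b_{ii}=0$ for individual players. Under free entry, give the group the constant row $b_{0j}=p_0$, including $j=0$. In both markets, the equilibria are then exactly the pairs $(\sigma,X)$ with $X>0$ and
\begin{equation}\label{eq:foc}
\sum_jb_{ij}\sigma_j\le X\quad\text{for all }i,\qquad\text{with equality if }\sigma_i>0.
\end{equation}
Condition \eqref{eq:foc} says that $\sigma$ is a symmetric mixed equilibrium, with value $X$, of the symmetric two-player game with matrix $(b_{ij})$. Every finite symmetric game has such an equilibrium \cite{Nash}, and $X>0$ because the off-diagonal entries are positive. This proves existence.\footnote{It also justifies the definition of free entry. With $k$ individual non-builders, \eqref{eq:foc} gives $X\ge(1-1/k)p_0$, and $X\le p_0$ if any of them buys. So every limit of equilibria as $k\to\infty$ is a free-entry equilibrium.} Uniqueness is Lemma \ref{lem:unique}. For the bounds we may assume $\sigma_i>0$.

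\smallskip\emph{Part (i).} We first show that a rival who adds little revenue holds few tickets. For any builder $j$ with $\sigma_j>0$, \eqref{eq:foc} and \eqref{eq:crude} give
\[
m_j+\pi_j=p_0\le X\le(1-\sigma_j)(m_j+\pi_j/\kappa).
\]
So every builder has $\sigma_j\le(1-\kappa)\pi_j/(\kappa m_j+\pi_j)$. Since $\kappa m_j+\pi_j\ge2\sqrt{\kappa m_j\pi_j}$,
\[
\sigma_j\sqrt{\kappa m_j}\le\tfrac12(1-\kappa)\sqrt{\pi_j}.
\]
Combine this with the second bound in \eqref{eq:eps}, and then use \eqref{eq:sum}. Summing over rival builders,
\[
\sum_{j\ne i}\sigma_j\varepsilon_{ij}
\le\tfrac89(1-\kappa)^2\sum_{j\ne i}\sqrt{\pi_jR_{ij}}
\le\tfrac89(1-\kappa)^2m_i
\le\Bigl(1-\frac1K\Bigr)m_i,
\]
where the last step is Lemma \ref{lem:const}. Now \eqref{eq:foc} and \eqref{eq:fine} for builder $i$ give
\[
m_i+\pi_i\le X\le(1-\sigma_i)(m_i+K\pi_i)+\Bigl(1-\frac1K\Bigr)m_i .
\]
This rearranges to $(m_i+K\pi_i)/K\le(1-\sigma_i)(m_i+K\pi_i)$, which is (i).

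\smallskip\emph{Part (ii).} By \eqref{eq:fine}, the third bound in \eqref{eq:eps}, and $R_{ij}\le m_i$, every builder has $b_{ij}\le Kp_0$. So does every non-builder. The rest parallels the fixed-reward bound of \cite{BGR}. Some $j\ne i$ has $\sigma_j\le(1-\sigma_i)/(N-1)$. Applying \eqref{eq:foc} to $j$ and to $i$,
\[
\Bigl(1-\frac{1-\sigma_i}{N-1}\Bigr)p_0\le(1-\sigma_j)p_0\le X\le(1-\sigma_i)Kp_0,
\]
which is (ii).

\smallskip\emph{Part (iii).} Use the first bound in \eqref{eq:eps}, with $m_j\le p_0$ and $R_{ij}\le m_i$:
\[
b_{ij}\le Kp_0-(K-1)m_i+2\sqrt{p_0m_i}\le\Bigl(K+\frac1{K-1}\Bigr)p_0 .
\]
Then $p_0\le X\le(1-\sigma_i)\max_jb_{ij}$ gives (iii).

\smallskip\emph{The converse.} Let $\xi=1-\alpha$ and take one builder with $\Fb(v)=\bigl((1+\xi v)^+\bigr)^{-1/\xi}$, read as $e^{-v}$ when $\xi=0$. Its virtual value is $\alpha v-1$. Hence $r(0)=1/\alpha$, $p_0=\kappa/\alpha$, and
\[
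b_{10}=\int_0^{1/\alpha}\Fb=\frac{1-\kappa/\alpha}{\alpha}=Kp_0 .
\]
Under free entry, $\sigma_1=1-1/K$ and $X=p_0$ solve \eqref{eq:foc}. With $N$ players, the share in (ii) solves \eqref{eq:foc} when the non-builders split the remainder equally.
\end{proof}

Pai and Resnick's second concern is that owning the right raises the strongest builder's share of \emph{blocks}. The theorem limits this effect as well.

\begin{corollary}\label{cor}
Assume free entry and $\alpha\ge\frac12$, and let builder $1$ dominate every other builder in the hazard rate order. Let $q$ be the probability that it has the highest value, which is its MEV-Boost share. Let $q^{\rm own}$ be the probability that it builds the block when it owns the right. In every equilibrium, builder $1$ builds the block with probability at most
\[
q+\Bigl(1-\frac1K\Bigr)(q^{\rm own}-q).
\]
\end{corollary}

\begin{proof}
Since $\phi_j(v_j)\le v_j$, an owner with the highest value keeps the right, so $q^{\rm own}\ge q$. If someone else owns the right, builder $1$ acquires it only if $\phi_1(v_1)\ge\phi_j(v_j)$ for every builder $j$. But if $v_j>v_1$, hazard rate dominance places $v_j$ in the support of $F_1$ and gives $\phi_j(v_j)\ge\phi_1(v_j)>\phi_1(v_1)$. So builder $1$ acquires the right with probability at most $q$. Its block share is therefore at most $\sigma_1q^{\rm own}+(1-\sigma_1)q$, and Theorem \ref{thm:main}(i) applies.
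\end{proof}

If builder $1$ would win the EA, then $q^{\rm own}$ is its block share under the EA. With non-decreasing hazard rates, pro rata tickets thus remove at least $58\%$ of its gain over MEV-Boost.

\section{Numerical Examples}

All three examples assume free entry. In the first two, non-builders buy tickets, so $X=p_0$ and \eqref{eq:foc} reduces to two linear equations.

\subsection*{Example 1} Let $v_1\sim U[0,A]$ and $v_2\sim U[0,1]$, with $A\ge1$. Then $g_i=\Fb_i/2$. With $I=\int g_1g_2=\frac18-\frac1{24A}$, we have
\[
\pi_1=\tfrac A4-I,\quad\pi_2=\tfrac14-I,\quad p_0=\tfrac{A+1}4-I,\quad b_{i0}=p_0+\tfrac{\pi_i}2,\quad b_{ij}=b_{i0}+\tfrac I2,
\]
where $j$ is the rival builder. The first example in \cite{PR} has $A=5/4$, which gives\footnote{We obtain $p_1=83/120$. The value $33/40$ reported in \cite{PR} appears to be a slip, since it exceeds $\E\max\{v_1,v_2\}=91/120$. The winner of the EA is unaffected.}
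\[
(p_0,b_{10},b_{12},b_{20},b_{21})=\tfrac1{480}(226,279,301,264,286).
\]
Builder $1$ has the highest willingness to pay and wins every EA. In the pro rata sale it holds $20.3\%$ of the tickets, and builder $2$ holds $16.1\%$. Block shares are as follows.
\begin{center}
\begin{tabular}{lccc}
 &Builder 1&Builder 2&Unsold by a non-builder\\ \hline
MEV-Boost&60\%&40\%&0\\
Execution Auction&80\%&20\%&0\\
Pro rata tickets&46.5\%&37.6\%&15.9\%
\end{tabular}
\end{center}
At $A=10$, builder $1$ wins $95\%$ of MEV-Boost auctions and would hold $91\%$ of the tickets if resale were impossible. With resale it holds $31.2\%$, just under the cap of $1/3$ for uniform values.

\subsection*{Example 2} The strongest builder need not hold more tickets than its rival. Let $v_1\sim U[1,2]$ and $v_2\sim U[0,2]$. Then
\[
(p_0,b_{10},b_{12},b_{20},b_{21})=\tfrac1{48}(56,58,66,60,63).
\]
Builder $1$ wins three quarters of MEV-Boost auctions and every EA. Yet it holds $4.4\%$ of the tickets, against $6.9\%$ for builder $2$. Most of the tickets a builder dilutes belong to non-builders, and builder $2$ is the one more often priced out by their reserve.

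\subsection*{Example 3} Pai and Resnick calibrate the builder market with Lognormal$(\mu_i,1)$ values. These do not have monotone hazard rates, but they are $\frac12$-strongly regular. To see this, let $z=\ln v-\mu_i$ and let $\rho(z)$ be the standard normal tail probability divided by the density. Then $\phi_i'(v)=2-(1+z)\rho(z)$, which is at least $2$ for $z\le-1$. For $z>-1$, Sampford \cite{Sam} shows that $\rho(z)<4/(3z+\sqrt{z^2+8})$. This gives $(1+z)\rho(z)\le\frac32$, because $9(z^2+8)-(8-z)^2=8(z+1)^2\ge0$. So for any number of builders and any $\mu_i$, no builder holds more than half the tickets.

\section{Implications and Conclusions}

Resale gives a builder an edge in the market for proposal rights, as Pai and Resnick found. Unless tails are very heavy, that edge is a modest multiple of what a speculator earns by selling to the same builder. An auction awards every slot to the highest willingness to pay, however small the margin. A pro rata sale keeps the largest builder's share bounded, and under free entry it still raises at least $p_0$, the revenue of the optimal just-in-time auction. The rule for selling tickets therefore matters a great deal for the case against them.

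The guarantee has limits. It caps how often one builder controls the slot, while a dominant builder can still buy most slots on resale. It relies on owners committing to reserve prices, which leaves some slots without a valuable block, as in Example 1. We have also left out collusion, correlated values, unequal costs of capital and multi-block MEV. Whether a cap below one half survives multi-block MEV seems to us the most useful next question.

\appendix
\section*{Appendix}

Throughout, $\xi=1-\alpha$, and formulas at $\xi=0$ are read as limits.

\begin{lemma}\label{lem:const}
We have $K=\int_0^1(\alpha+\xi t)^{-1/\xi}\,dt$. The constant $K$ exceeds $1$ and is strictly decreasing in $\alpha$, and $\kappa<\alpha$. Moreover:
\begin{enumerate}
\item[(a)] if $\alpha\ge\frac12$, then $\frac89(1-\kappa)^2\le1-1/K$;
\item[(b)] if $\alpha\ge1$, then $\kappa\ge1/e$ and $(1-\kappa)/\alpha\le K-1$.
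\end{enumerate}
\end{lemma}

\begin{proof}
The formula follows by integration. The integrand equals $\exp\int_0^{1-t}(1-\xi u)^{-1}du$, which for $t<1$ exceeds $1$ and is strictly increasing in $\xi$. Also $1-\kappa/\alpha=K\kappa>0$.

Put $z=1/\alpha$. Then $1/\kappa=\theta(z)$, where
\[
\theta(z)=z^{z/(z-1)}=e\cdot\exp\int_0^1\ln(1-t+tz)\,dt .
\]
Up to the factor $e$, this is a geometric mean of non-decreasing affine functions of $z$, so $\theta$ is increasing and concave. It has $\theta(0+)=1$, $\theta(1)=e$ and $\theta(2)=4$. Let $L=\theta(z)-1$, so that $K=1+L-z$ and $1-\kappa=L/(L+1)$.

If $z\le2$, concavity gives $L\ge3z/2$, and hence $K\ge1+L/3$. Therefore
\[
1-\frac1K\ge\frac L{L+3}\ge\frac89\cdot\frac{L^2}{(L+1)^2},
\]
the last inequality being equivalent to $(L-3)^2\ge0$. This is (a). If $z\le1$, then $\kappa\ge1/e$ and $L\ge(e-1)z$. So $K-1\ge(e-2)z\ge(1-1/e)z\ge(1-\kappa)z$, which is (b).
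\end{proof}

The next lemma concerns a single builder, so we drop the index. Define
\[
w=\Fb-g,\qquad y=\min\{g,\kappa\}\,r',
\]
where $r'\in[0,1/\alpha]$ exists almost everywhere. Comparing $\Fb$ with a tangent curve is a standard device, and (a) and the case $c'=c$ of (b) are known bounds; see \cite{AR,CR}. The remaining estimates control the effect of rival builders.

\begin{lemma}\label{lem:one}
Let $F$ be $\alpha$-strongly regular and let $0\le c\le c'$. Then:
\begin{enumerate}
\item[(a)] $\kappa\Fb(c)\le g(c)\le\Fb(c)$;
\item[(b)] $\int_c^{r(c')}\Fb\le K\Pi(c)+\int_c^{c'}y$;
\item[(c)] $\int_c^\infty w^2\le2\Pi(c)$ and $\int_c^\infty y^2\le2\Pi(c)$;
\item[(d)] if $\alpha\ge\frac12$, then $\int_c^\infty w^2\le\frac{16}9(1-\kappa)^2\Pi(c)$ and $\int_c^\infty y^2\le\frac{16}9\kappa\,\Pi(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\Fb(c)=0$, every term vanishes. Otherwise write $r=r(c)$, $\ell=r-c>0$, $Q=g(c)>0$ and $\Pi=\Pi(c)=\ell Q$.

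For $v>r$ in the support, strong regularity gives $\phi(v)\ge c+\alpha(v-r)$, that is, $\Fb(v)/f(v)\le\ell+\xi(v-r)$. For $v\in[c,r)$ in the support the reverse inequality holds, and below the support the hazard rate is zero. So the hazard rate is at least $1/(\ell+\xi(v-r))$ to the right of $r$, and at most this positive quantity on $[c,r)$. Integrating from $r$ in either direction,
\begin{equation}\label{eq:tangent}
\Fb(c+x)\le\Gamma(x):=Q\bigl((\alpha+\xi x/\ell)^+\bigr)^{-1/\xi}\qquad\text{for all }x\ge0 .
\end{equation}
In particular $F$ has a finite mean.

(a) Take $x=0$ in \eqref{eq:tangent} for the first inequality, and use $r\ge c$ for the second.

(b) Substituting $v=r(t)$ in $\int\min\{\Fb(v),\kappa\}\,dv$ gives
\[
\int_c^{r(c')}\Fb=\int_c^r\Fb+\int_r^{r(c')}(\Fb-\kappa)^++\int_c^{c'}y .
\]
Let $J=\int_0^\infty(\Gamma-1)^+$. Its integrand vanishes beyond $\ell$, because $\Gamma(\ell)=Q\le1$. By Lemma \ref{lem:const}, $\int_0^\ell\Gamma=K\Pi$, so the first term is at most $\int_0^\ell\min\{\Gamma,1\}=K\Pi-J$. Direct substitution shows that $\Gamma(\ell+x/\alpha)=\kappa\Gamma(x)$. The second term is therefore at most $\int_\ell^\infty(\Gamma-\kappa)^+=(\kappa/\alpha)J\le J$.

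(c) By (a), $0\le w\le(1-\kappa)\Fb$. Together with $r'\le1/\alpha$ and the substitution $v=r(t)$, this gives
\begin{equation}\label{eq:squares}
\int_c^\infty w^2\le(1-\kappa)^2\int_c^\infty\Fb^2,\qquad
\int_c^\infty y^2\le\frac1\alpha\int_r^\infty\min\{\Fb,\kappa\}^2 .
\end{equation}
Optimality of $r$ means $\Fb(c+x)\le\Pi/x$. Also $\int_0^\infty\min\{a,\Pi/x\}^2dx=2a\Pi$ for $a>0$. Apply this with $a=1$ and $a=\kappa$, and use $\kappa<\alpha$.

(d) For every $s>0$,
\begin{equation}\label{eq:four}
\int_1^\infty\min\{1,s^2/u^2\}^2\,du\le\tfrac49s^2 .
\end{equation}
Indeed, the integral is $s^4/3$ if $s\le1$, and $\frac43s-1=\frac49s^2-(\frac23s-1)^2$ if $s\ge1$.

Since $F$ is also $\frac12$-strongly regular, \eqref{eq:tangent} gives $\Fb(c+x)\le4Q/(1+x/\ell)^2$. Apply \eqref{eq:four} first with $u=1+x/\ell$ and $s^2=4Q$, and then with $u=(1+x/\ell)/2$ and $s^2=Q/\kappa$:
\[
\int_c^\infty\Fb^2\le\ell\cdot\tfrac49\cdot4Q=\tfrac{16}9\Pi,\qquad
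\int_r^\infty\min\{\Fb,\kappa\}^2\le2\ell\kappa^2\cdot\tfrac49\cdot\frac Q\kappa=\tfrac89\kappa\Pi .
\]
Now use \eqref{eq:squares} and $1/\alpha\le2$.
\end{proof}

Let $H_i=\prod_{k\ne i}(1-g_k)$ and $H_{ij}=\prod_{k\ne i,j}(1-g_k)$ be the distribution functions of $M_i$ and $M_{ij}$. Integrals without limits run over $[0,\infty)$. For any function $u\ge0$ and distinct builders $i,j$, Tonelli's theorem gives
\begin{equation}\label{eq:tonelli}
\E\int_{M_{ij}}^\infty u=\int uH_{ij},\qquad
\E\int_{M_i}^{C_{ij}}u=\int u\,w_jH_{ij}.
\end{equation}
The second identity holds because $M_i\le c<C_{ij}$ exactly when $M_{ij}\le c$ and $\phi_j(v_j)\le c<v_j$.

\begin{lemma}\label{lem:val}
Inequalities \eqref{eq:crude}--\eqref{eq:sum} hold, with $\varepsilon_{ij}=\int y_iw_jH_{ij}$ when $j$ is a builder and $\varepsilon_{ij}=0$ otherwise.
\end{lemma}

\begin{proof}
We have $\pi_j=\int g_jH_j\le\int g_jH_{ij}=R_{ij}$. The sum $\sum_{j\ne i}g_j(c)H_{ij}(c)$ is the probability that exactly one builder other than $i$ has a virtual value above $c$. It is at most $\Pr[M_i>c]$, and integrating gives $\sum_{j\ne i}R_{ij}\le m_i$. The same argument with all builders gives $\sum_j\pi_j\le p_0$. This proves \eqref{eq:sum}.

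For $c\le c'$, monotonicity of $\Fb_i$ and Lemma \ref{lem:one}(a) give
\[
\Pi_i(c)\le\int_c^{r_i(c')}\Fb_i\le\frac1\kappa\int_c^\infty g_i=\frac{\Pi_i(c)}\kappa .
\]
Taking $(c,c')=(M_i,C_{ij})$ in \eqref{eq:b} proves \eqref{eq:crude}. Lemma \ref{lem:one}(b) and \eqref{eq:tonelli} prove \eqref{eq:fine} in the same way.

By Cauchy--Schwarz and \eqref{eq:tonelli},
\[
\varepsilon_{ij}^2\le\Bigl(\E\int_{M_{ij}}^\infty y_i^2\Bigr)\Bigl(\E\int_{M_{ij}}^\infty w_j^2\Bigr).
\]
Since $\E\,\Pi_i(M_{ij})=R_{ji}\le m_j$ and $\E\,\Pi_j(M_{ij})=R_{ij}$, parts (c) and (d) of Lemma \ref{lem:one} give the first two bounds in \eqref{eq:eps}. Finally, $y_i\le\kappa/\alpha$ and $w_j\le(1/\kappa-1)g_j$, so $\varepsilon_{ij}\le\frac{1-\kappa}\alpha R_{ij}$. Lemma \ref{lem:const}(b) gives the third bound.
\end{proof}

\begin{lemma}\label{lem:unique}
If $\alpha\ge1$, then \eqref{eq:foc} has at most one solution.
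\end{lemma}

\begin{proof}
We verify a monotonicity condition in the manner of Rosen \cite{Ros}. For distinct builders let $\delta_{ij}=b_{ij}-b_{i0}$, and set $\delta_{ij}=0$ for all other pairs. By \eqref{eq:b}, \eqref{eq:tonelli} and $r_i'\le1$,
\[
0\le\delta_{ij}=\int g_ir_i'w_jH_{ij}\le\int g_iw_jH_{ij}.
\]
Since $w_j\le1-g_j$, we have $\delta_{ij}\le\pi_i$. By \eqref{eq:sum}, each column of $\delta$ sums to at most $p_0$.

For the rows, we claim that $\sum_{j\ne i}w_jH_{ij}\le0.91$ at every $c$. If $g_j(c)=1$ for some $j\ne i$, the sum is zero. Otherwise let $t_j=w_j/(1-g_j)\in[0,1]$ and $t=\sum_{j\ne i}t_j$. As $w_j\le(e-1)g_j\le2g_j$,
\[
\frac1{1-g_j}\ge1+\frac{t_j}2\ge\Bigl(\frac32\Bigr)^{t_j}.
\]
The sum equals $tH_i$, so it is at most $t(2/3)^t\le1/(e\ln\frac32)<0.91$. Hence row $i$ of $\delta$ sums to at most $0.91\int g_i\le0.91\,p_0$.

Let $\sigma$ and $\tau$ be the shares in two solutions, and put $z=\sigma-\tau$ and $B=(b_{ij})$. Condition \eqref{eq:foc} gives $z^\top B\sigma\ge0\ge z^\top B\tau$, so $z^\top Bz\ge0$. Because $\sum_jz_j=0$, we may subtract the constant $b_{i0}$ from row $i$ of $B$, where $b_{i0}=p_0$ for non-builders. The row of the free-entry group then vanishes. Summing over individual players,
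\[
0\le z^\top Bz=-\sum_ib_{i0}z_i^2+\sum_{i,j}\delta_{ij}z_iz_j
\le-\sum_i\Bigl(b_{i0}-\frac12\sum_j(\delta_{ij}+\delta_{ji})\Bigr)z_i^2 .
\]
Each bracket is positive, since $b_{i0}\ge p_0$. So $z_i=0$ for every individual player, and hence $\sigma=\tau$. The shares determine $X$ through \eqref{eq:foc}.
\end{proof}

\end{document}
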